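\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Escr}{\mathcal{E}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Rscr}{\mathcal{R}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Tick}{\mathsf{Tick}}
\newcommand{\Turn}{\mathsf{Turn}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Goal}{\underline{\mathsf{Goal}}}
\newcommand{\SigP}[1]{\Sigma^{\mathsf{P}}_{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\lra}{\longrightarrow}

\title{Time-Bounded Resilience of $\eta$-Simple Progressing Scenarios:
A Short Proof of $\SigP{2n+1}$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
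\institute{}

\begin{document}
\maketitle

\begin{abstract}
A system is \emph{resilient} if it can still complete its task after being
disrupted. Ban Kirigin, Comer, Kanovich, Scedrov, and Talcott expressed a
time-bounded form of this property in timed multiset rewriting. They proved that,
for fixed time bounds and a fixed number $n$ of disruptions, deciding it is
$\SigP{2n+1}$-complete for $\eta$-simple progressing planning scenarios with facts
of bounded size. We give a shorter, self-contained proof. Our reduction has one
instantaneous rule per quantifier block and no others, and it is verified by a
single induction. The resulting theorem is slightly stronger: hardness holds with
facts of size at most four, and membership needs no bound on the size of facts. A
small change to the proof shows that the problem is $\SigP{2n+2}$-complete for
progressing scenarios that are not required to be $\eta$-simple.
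\end{abstract}

\section{Introduction}
\label{sec:intro}
Resilience asks more of a plan than that it reach its goal. Whenever the environment
interferes, a replacement plan must exist, and that plan must withstand further
interference in turn. Alturki et al.~\cite{alturki} made this notion precise for
timed multiset rewriting (MSR) systems. Ban Kirigin et al.~\cite{tbr} then introduced
\emph{$(n,a,b)$-resilience}, where up to $n$ updates may strike during the first $a$
time units and the goal is due after $a+b$ units. Their main theorem
\cite[Corollary~1]{tbr} says that deciding this property is $\SigP{2n+1}$-complete for
$\eta$-simple progressing planning scenarios (PPSs) with facts of bounded size.

Most of their proof, which is the only one we know of, concerns hardness. It
simulates the evaluation game of a quantified Boolean formula with five families of
rules. Two assign variables, one lets the system win if the environment declines to
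move, and two check the clauses one at a time. A counted stock of junk facts keeps
the rules progressing. Game strategies are then translated into traces for
$(a,b)=(1,0)$, and the outcome is transferred to the other time bounds.

\subsubsection{Main Contributions.}
We keep from~\cite{tbr} the idea that a rule assigns a whole quantifier block, that
the system owns the existential blocks and the environment the universal ones, and
that a turn marker is pinned to time $0$. Three observations remove the rest.
\begin{enumerate}
\item Matching a rule to a configuration can already evaluate a CNF formula. One side
condition on the last rule therefore replaces the clause-checking phase.
\item A progressing rule may \emph{read} future facts, although it may not consume
them. If truth values are recorded one time unit ahead, the rules are progressing
without any junk.
\item The goal can simply be that the system moved last. Then no winning rule is
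needed, every plan has just one instantaneous step, and the recursion that defines
resilience unfolds into the quantifier prefix, for all $a$ and $b$ at once.
\end{enumerate}
The resulting reduction (Theorem~\ref{thm:lower}) uses facts of size at most four,
while the facts in~\cite{tbr} grow with the quantifier blocks. For membership
(Theorem~\ref{thm:upper}) we alternate between traces and updates as in~\cite{tbr},
but in a single loop with two fixed deadlines. Storing each subterm only once makes
the bound on fact size unnecessary. Together these give the theorem of~\cite{tbr}
(Corollary~\ref{cor:main}). The only results we quote are two textbook facts about
the polynomial hierarchy.

\subsubsection{Expository Example.}
Consider
$\exists x\,\forall y\,\exists z\;(x\vee y)\wedge(y\vee z)\wedge(\neg y\vee\neg z)$.
In our scenario the system chooses $x$, which puts it at a goal. The environment may
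now choose $y$, which destroys the goal. To regain it the system has to choose $z$,
and its rule for doing so applies only if all three clauses come out true. The plan
$x=0$ reaches a goal but cannot recover from the update $y=0$. The plan $x=1$ is
resilient, since either update can be answered with $z=\neg y$.

\subsubsection{Outline.}
Sections~\ref{sec:msr} and~\ref{sec:bounded} give the model and the decision problem.
Section~\ref{sec:complexity} contains the proofs, and Section~\ref{sec:related}
discusses earlier work.

\section{Multiset Rewriting Systems}
\label{sec:msr}
The definitions in this section and the next are those of~\cite{tbr}, which builds
on~\cite{alturki,formats}.

\subsection{The Rewriting Framework}

\subsubsection*{Facts and Configurations.}
Terms and atomic formulas are built from variables and a finite typed first-order
alphabet $\Sigma$. Each type also has infinitely many \emph{ground constants}, which
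lie outside $\Sigma$ and never occur in rules or specifications. A \emph{fact} is a
variable-free atomic formula, possibly containing ground constants. Its \emph{size}
counts the occurrences of symbols of $\Sigma$ in it. A \emph{configuration} is a
finite multiset of timestamped facts $F@t$, $t\in\mathbb{N}$, exactly one of which has
the form $\Time@t$. The timestamp of that fact is the \emph{global time}.

\subsubsection*{Rules and Traces.}
Time advances by the rule $\Tick$, which is $\Time@T\lra\Time@(T+1)$. Every other
rule is \emph{instantaneous} and has the form
\begin{equation}
\label{eq:rule}
\begin{array}{l}
\Time@T,\ \Wscr,\ F_1@T_1,\ldots,F_p@T_p \mid \Cscr\\
\qquad\lra\ \Time@T,\ \Wscr,\ Q_1@(T+D_1),\ldots,Q_q@(T+D_q),
\end{array}
\end{equation}
where $D_j\in\mathbb{N}$ and no $F_i$ or $Q_j$ is $\Time$. The rule \emph{consumes}
the $F_i$ and \emph{creates} the $Q_j$. The timestamped formulas that it leaves
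unchanged form the \emph{side condition} $\Wscr$. The \emph{guard} $\Cscr$ consists of
\emph{time constraints} $T'>T''\pm N$ or $T'=T''\pm N$, with $N\in\mathbb{N}$, on the
time variables of the left side.

To apply the rule to a configuration $\Sscr$, choose a substitution $\sigma$ that
sends the variables of the left side to terms (subterms included) and timestamps
occurring in $\Sscr$, and sends any other variables to distinct ground constants
absent from $\Sscr$. The instantiated left side must be a submultiset of $\Sscr$, and
$\Cscr\sigma$ must hold. That submultiset is then replaced by the instantiated right
side. A \emph{trace} is a finite sequence of configurations, each obtained from its
predecessor by one rule application, or \emph{step}.

\subsection{Progressing Planning Scenarios}

\begin{definition}[Progressing Rule, \cite{formats}]
\label{def:progressing}
The rule (Eq.~\ref{eq:rule}) is \emph{progressing} if $p=q$, its guard includes
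$T\geq T_i$ for each consumed formula $F_i@T_i$, and $D_j\geq 1$ for some $j$.
\end{definition}

\noindent This places no restriction on the timestamps in the side condition. When we
write a consumed formula as $F@T$, we mean $F@T'$ for a new variable $T'$, with $T=T'$
and $T\geq T'$ in the guard.

The predicates other than $\Time$ are divided into \emph{system}, \emph{goal}, and
\emph{critical} predicates. A \emph{goal} (resp.\ \emph{critical})
\emph{specification} is a finite set of pairs $\tup{\Pscr,\Cscr}$. Here $\Pscr$ is a
multiset of formulas $F_i@T_i$, at least one of which has a goal (resp.\ critical)
predicate, and $\Cscr$ is a set of time constraints on the $T_i$. A substitution
$\sigma$ \emph{matches} the pair to $\Sscr$ if $\Pscr\sigma\subseteq\Sscr$ and
$\Cscr\sigma$ holds. If some pair can be matched to $\Sscr$, then $\Sscr$ is a
\emph{goal} (resp.\ \emph{critical}) \emph{configuration}. A trace without critical
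configurations is \emph{compliant}.

The \emph{system rules} are $\Tick$ and instantaneous rules that consume and create
only system facts. The \emph{update rules} are instantaneous rules that consume and
create only system facts and goal facts.

\begin{definition}[$\eta$-Simple PPS, \cite{tbr}]
A \emph{progressing planning scenario} is a tuple $A=(\Rscr,\GS,\CS,\Escr,\Sscr_0)$
of a finite set of system rules, a goal specification, a critical specification, a
finite set of update rules, and an initial configuration, in which all instantaneous
rules are progressing. For a positive integer $\eta$, it is \emph{$\eta$-simple} if
each pair in $\CS$ has fewer than $\eta$ variables, time variables included.
\end{definition}

\noindent As in the reduction of~\cite{tbr}, a scenario comes with its own alphabet.
We write $|A|$ for the length of its description.

\section{Time-Bounded Resilience}
\label{sec:bounded}

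\begin{definition}[The $(n,a,b)$-Resilience Problem, \cite{tbr}]
\label{def:resilience}
Let $A=(\Rscr,\GS,\CS,\Escr,\Sscr_0)$ be a PPS and let $n,a,b\in\mathbb{N}$. A
configuration $\Sscr$ with global time $t$ is \emph{$(n,a,b)$-resilient} if some
trace $\tau$ of $\Rscr$ rules from $\Sscr$ has the following two properties.
\begin{enumerate}
\item It is compliant, has at most $a+b$ ticks, and ends in a goal configuration.
\item If $n>0$, then every result of applying a rule of $\Escr$ to a configuration of
$\tau$ with global time $t+d$, where $d\leq a$, is $(n-1,a-d,b)$-resilient.
\end{enumerate}
The \emph{$(n,a,b)$-resilience problem} asks, given $A$, whether $\Sscr_0$ is
$(n,a,b)$-resilient.
\end{definition}

\noindent This is \cite[Definition~11]{tbr}, phrased in terms of the configuration at
which a resilient trace starts. There $a$ is positive. We also allow $a=0$, a value
that the recursion can reach.

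\section{Computational Complexity of Time-Bounded Resilience}
\label{sec:complexity}
Throughout, $\eta$, $n$, $a$, and $b$ are constants, and reductions are
polynomial-time many-one. We use the following facts, valid for each $k\geq1$.
\begin{itemize}
\item $\SigP{k}$ is the class of languages accepted in polynomial time by alternating
machines that begin existentially and switch between existential and universal choices
at most $k-1$ times on any branch~\cite{cks}.
\item Deciding the truth of $\exists X_1\forall X_2\exists X_3\cdots\theta$, with $k$
alternating blocks of Boolean variables, is $\SigP{k}$-complete. This holds with
$\theta$ in 3-CNF if $k$ is odd, and in 3-DNF if $k$ is
even~\cite{stockmeyer,wrathall}.
\end{itemize}
We begin with a bound on the length of traces, essentially due to~\cite{formats}.

\begin{proposition}
\label{prop:length}
In a PPS, all configurations of a trace have the same number $m$ of facts, and a trace
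with at most $h$ ticks has fewer than $(h+1)m$ steps.
\end{proposition}
\begin{proof}
Every rule creates as many facts as it consumes. Now count the facts, other than
$\Time$, whose timestamp is at most the global time. There are at most $m-1$. An
instantaneous step consumes $p$ such facts and creates at most $p-1$, so at most $m-1$
instantaneous steps can occur in a row. The trace therefore has at most
$(h+1)(m-1)+h$ steps. \qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For all $\eta\geq1$ and $n,a,b\in\mathbb{N}$, the $(n,a,b)$-resilience problem for
$\eta$-simple PPSs is in $\SigP{2n+1}$. No bound on the size of facts is required.
\end{theorem}
\begin{proof}
Let $\Sscr_0$ have $m$ facts and global time $t_0$. An alternating machine starts with
$\Sscr=\Sscr_0$ and performs the following round for $k=n,n-1,\ldots,0$.
\begin{enumerate}
\item[($\exists$)] Guess a trace $\tau$ of $\Rscr$ rules from $\Sscr$ that ends by time
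$t_0+a+b$, with a rule and a substitution for each step. Guess also a pair in $\GS$ and
a substitution matching it to the last configuration. Reject if a guess is invalid or
$\tau$ is not compliant. Otherwise, if $k=0$, accept.
\item[($\forall$)] Choose a configuration of $\tau$ with global time at most $t_0+a$, a
rule of $\Escr$, and a substitution. If these give a valid rule application, let
$\Sscr$ be its result. Otherwise accept.
\end{enumerate}
There are $2n+1$ blocks of choices. By induction on $k$, round $k$ accepts from a
configuration $\Sscr$ with global time $t$ if and only if $\Sscr$ is
$(k,t_0+a-t,b)$-resilient. Indeed, the two halves of the round are the two conditions
of Definition~\ref{def:resilience}, and an update at time $t'$ leaves the parameter
$(t_0+a-t)-(t'-t)=t_0+a-t'$. So the machine decides the problem.

It remains to bound the running time. By Proposition~\ref{prop:length}, a branch needs
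at most $(n+1)(a+b+1)m$ rule applications. Each new timestamp exceeds $t_0+a+b$ by at
most a number written in $A$. We keep the ground terms met on a branch in a table with
one row per distinct subterm, which holds its head symbol and the row numbers of its
arguments. Facts and substitutions refer to terms by row number. New ground constants
can be named by their row numbers too, because a type-preserving permutation of the
ground constants preserves steps, goals, and critical configurations, and hence
resilience.

A rule application binds each variable to an existing row or to a new constant, so it
adds at most $|A|$ rows. The number $N$ of rows thus stays polynomial. A proposed step
or match is checked in polynomial time by evaluating its terms bottom-up in the table
and comparing row numbers and timestamps. Finally, a match for a pair in $\CS$ sends
each of its fewer than $\eta$ variables to a row or to a timestamp of the configuration.
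Compliance is therefore decided by trying at most $(N+m)^{\eta}$ substitutions for each
pair and each configuration of $\tau$. \qed
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $n,a,b\in\mathbb{N}$, the $(n,a,b)$-resilience problem is $\SigP{2n+1}$-hard,
even for PPSs with $\CS=\emptyset$ in which every fact has size at most four.
\end{theorem}
\begin{proof}
Let $\psi=\exists X_1\forall X_2\cdots\exists X_{2n+1}\,\varphi$, where $\varphi$ is in
3-CNF. After adding unused variables, we may assume that every block $X_i$ is nonempty.
For a clause $c$, let $\overline{x}_c$ list its variables, of which there are at most
three.

\medskip\noindent\textbf{The Scenario}\\
There is one type, with constants $0$ and $1$, and the Boolean variables of $\psi$ serve
as first-order variables of this type. The only goal predicate is the nullary $\Goal$.
The system predicates are the nullary $\Turn_0,\ldots,\Turn_{2n+1}$, a unary $\Opt_x$
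and $\Val_x$ for each variable $x$, and a predicate $\Sat_c$ of arity
$|\overline{x}_c|$ for each clause $c$. The initial configuration lists the options for
each variable and the ways to satisfy each clause:
\begin{align*}
\Sscr_0={}&\{\Time@0,\ \Turn_0@0,\ \Goal@0\}\\
&\cup\{\Opt_x(0)@0,\ \Opt_x(1)@0\mid x\text{ a variable}\}\\
&\cup\{\Sat_c(\overline{e})@0\mid c\text{ a clause, and }
\overline{x}_c:=\overline{e}\text{ satisfies }c\}.
\end{align*}
For $1\leq i\leq 2n+1$, the rule $r_i$ assigns the block $X_i$:
\[
\begin{array}{l}
\Time@T,\ \Wscr_i,\ \Turn_{i-1}@T,\ \{\Opt_x(x)@T\mid x\in X_i\}\\[2pt]
\qquad\lra\ \Time@T,\ \Wscr_i,\ \Turn_i@T,\ \{\Val_x(x)@(T+1)\mid x\in X_i\}.
\end{array}
\]
The side conditions $\Wscr_1,\ldots,\Wscr_{2n}$ are empty. The last one tests $\varphi$:
\[
\Wscr_{2n+1}=\{\Val_x(x)@T_x\mid x\in X_1\cup\cdots\cup X_{2n}\}
\cup\{\Sat_c(\overline{x}_c)@T_c\mid c\text{ a clause}\},
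\]
where the time variables $T_x$ and $T_c$ are distinct and unconstrained. We set
\begin{align*}
\Rscr&=\{\Tick\}\cup\{r_i\mid i\text{ odd}\},
&\GS&=\{\tup{\{\Turn_i@T_1,\Goal@T_2\},\emptyset}\mid i\text{ odd}\},\\
\Escr&=\{r_i\mid i\text{ even}\},
&\CS&=\emptyset.
\end{align*}
The rule $r_i$ consumes $1+|X_i|$ system facts stamped with the current time. It creates
equally many system facts, of which $|X_i|\geq1$ lie in the future. Hence this is a PPS.
It can be written down in polynomial time, and its facts have size at most four.

\medskip\noindent\textbf{Correctness of the Reduction}\\
An assignment $\alpha$ of \emph{depth} $i$ gives truth values to
$X_1\cup\cdots\cup X_i$. Let $\psi[\alpha]$ be $\psi$ with the first $i$ quantifier
blocks removed and these values substituted. Let $\Sscr_\alpha$ be $\Sscr_0$ with
$\Turn_0@0$ replaced by $\Turn_i@0$, and with $\Opt_x(\alpha(x))@0$ replaced by
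$\Val_x(\alpha(x))@1$ for each assigned $x$. Then $\Sscr_\alpha$ is a goal exactly when
$i$ is odd. We need two observations.
\begin{enumerate}
\item[(A)] \emph{The instantaneous steps from $\Sscr_\alpha$ are exactly the steps
$\Sscr_\alpha\lra\Sscr_{\alpha\beta}$ by $r_{i+1}$, where $\beta$ assigns $X_{i+1}$ and,
if $i=2n$, $\alpha\beta$ satisfies $\varphi$. If $i=2n+1$, there are none.}

The $\Turn$ fact excludes all other rules. Matching the $\Opt$ formulas of $r_{i+1}$
amounts to choosing $\beta$. When $i=2n$, the $\Val$ formulas in $\Wscr_{2n+1}$ force
the substitution to agree with $\alpha$, and then the instance of
$\Sat_c(\overline{x}_c)$ is present if and only if $\alpha\beta$ satisfies $c$.
Multiplicities play no role, since no predicate occurs twice on the left side.

\item[(B)] \emph{After a tick from $\Sscr_\alpha$, no instantaneous rule ever applies,
and ticks do not change whether the configuration is a goal.}

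Each $r_j$ needs a $\Turn$ fact stamped with the global time, whereas the only one is
stamped $0$. The specification $\GS$ does not mention $\Time$.
\end{enumerate}
We show by induction on $k\leq n$ that, for each $\alpha$ of depth $i=2(n-k)$,
\begin{equation}
\label{eq:claim}
\Sscr_\alpha\text{ is }(k,a,b)\text{-resilient}\iff\psi[\alpha]\text{ is true}.
\end{equation}
The configuration $\Sscr_\alpha$ is not a goal, and $r_{i+2}$, if it exists, is not in
$\Rscr$. So by (A) and (B), the traces of $\Rscr$ rules from $\Sscr_\alpha$ to a goal are
exactly those made of one step $\Sscr_\alpha\lra\Sscr_{\alpha\beta}$ followed by zero or
more ticks. All are compliant, and those without ticks meet the time bound.

If $k=0$, then by (A) such a trace exists if and only if some $\alpha\beta$ satisfies
$\varphi$, that is, if and only if $\psi[\alpha]$ is true.

If $k>0$, then every $\beta$ is possible. By (A) and (B), the only configuration of the
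trace that admits an update is $\Sscr_{\alpha\beta}$. No time has elapsed there, and the
results are exactly the $\Sscr_{\alpha\beta\gamma}$ with $\gamma$ an assignment to
$X_{i+2}$. By Definition~\ref{def:resilience} and the induction hypothesis,
\begin{align*}
\Sscr_\alpha\text{ is }(k,a,b)\text{-resilient}
&\iff\exists\beta\,\forall\gamma:\ \Sscr_{\alpha\beta\gamma}\text{ is }
(k-1,a,b)\text{-resilient}\\
&\iff\exists\beta\,\forall\gamma:\ \psi[\alpha\beta\gamma]\text{ is true}\\
&\iff\psi[\alpha]\text{ is true}.
\end{align*}
For $k=n$, (Eq.~\ref{eq:claim}) says that $\Sscr_0$ is $(n,a,b)$-resilient if and only
if $\psi$ is true. \qed
\end{proof}

\noindent A scenario with $\CS=\emptyset$ is $\eta$-simple for every $\eta\geq1$, so
the two bounds match.

\begin{corollary}
\label{cor:main}
For all $\eta\geq1$ and $n,a,b\in\mathbb{N}$, deciding $(n,a,b)$-resilience of
$\eta$-simple PPSs with facts of bounded size is $\SigP{2n+1}$-complete. The size bound
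may be any constant that is at least four, may depend on the scenario, or may be dropped.
\end{corollary}

For PPSs with facts of bounded size that need not be $\eta$-simple, membership in
$\SigP{2n+2}$ is noted in~\cite{tbr}. Moving our test of $\varphi$ into the critical
specification shows that this bound is tight.

\begin{proposition}
\label{prop:general}
For all $n,a,b\in\mathbb{N}$, the $(n,a,b)$-resilience problem for arbitrary PPSs is
$\SigP{2n+2}$-complete. Hardness holds with facts of size at most four.
\end{proposition}
\begin{proof}
For membership, we check compliance universally, as suggested in~\cite{tbr}. Remove the
compliance test from step ($\exists$) of Theorem~\ref{thm:upper}. In each round, once the
other tests are passed, add universal branches that choose a configuration of $\tau$, a
pair in $\CS$, and a substitution. These branches reject if they find a match and accept
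otherwise. For $k>0$ they merge with step ($\forall$), so only round $0$ gains a block.

For hardness, take
$\psi=\exists X_1\forall X_2\cdots\exists X_{2n+1}\forall X_{2n+2}\,\neg\varphi$, with
nonempty blocks and with $\varphi$ in 3-CNF having at least one clause. Build the scenario
of Theorem~\ref{thm:lower}, with rules $r_1,\ldots,r_{2n+1}$, but make $\Wscr_{2n+1}$
empty and declare the $\Sat_c$ critical. Let $\CS=\{\tup{\Pscr,\emptyset}\}$, where
\[
\Pscr=\{\Val_x(x)@T_x\mid x\in X_1\cup\cdots\cup X_{2n+1}\}
\cup\{\Sat_c(\overline{x}_c)@T_c\mid c\text{ a clause}\}.
\]
Now (B) still holds, and (A) holds without the condition on $\varphi$. The configuration
$\Sscr_\alpha$ is critical exactly when $\alpha$ has depth $2n+1$ and extends to an
assignment satisfying $\varphi$, and ticks do not affect this. In the case $k=0$ of
(Eq.~\ref{eq:claim}), a compliant trace to a goal therefore exists if and only if some
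$\alpha\beta$ has no such extension, which is what $\psi[\alpha]$ asserts. The traces in
the case $k>0$ stay below depth $2n+1$, so that case is unchanged. \qed
\end{proof}

\section{Conclusions and Related Work}
\label{sec:related}
We have reproved the $\SigP{2n+1}$-completeness of $(n,a,b)$-resilience for $\eta$-simple
PPSs, using $2n+1$ instantaneous rules for the lower bound and no size restriction for the
upper bound. The theorem for facts of bounded size, the outline of the membership proof
with its exhaustive compliance test, and the block-by-block encoding of quantifiers are all
due to Ban Kirigin et al.~\cite{tbr}. They also show that rule applicability is
$\mathsf{NP}$-complete \cite[Proposition~8]{tbr}. Our reduction puts this power of a
single match to work, where theirs checks one clause per step.

Writing a clause as the table of its satisfying assignments is the usual way to view
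satisfiability as the evaluation of a conjunctive query, a problem whose
$\mathsf{NP}$-completeness goes back to Chandra and Merlin~\cite{cm}. Sharing subterms is
also standard. Rusinowitch and Turuani~\cite{rt} use it to avoid a bound on message size
when analyzing security protocols with finitely many sessions. Progressing timed systems and
their time-bounded verification come from Kanovich et al.~\cite{formats}. Without time
bounds, resilience is $\mathsf{PSPACE}$-complete for balanced systems with facts of bounded
size~\cite{alturki}.

Alternation between plans and disruptions leads to odd levels of the hierarchy in other
models as well. Fong~\cite{fong} proves that workflow resiliency against a single strike is
$\SigP{3}$-complete, and Gr\"une et al.~\cite{gjow} prove $\SigP{2k-1}$-completeness for
$k$-stage adjustable robust versions of many problems in $\mathsf{NP}$. Our proofs do not
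depend on these results.

\end{document}
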